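# Minimax Long-term Fair Allocation under Unrestricted Perturbations

Claude

*Autonomous unpublished manuscript*

***Abstract*—Virtualized base stations (vBSs) that share processing units (PUs) must be assigned to them before their load is known. For this task FairRIC (Aslan et al., INFOCOM 2025) guarantees α-fairness regret $O(T^{-1/4})+\Sigma_T$ and budget violation $O(T^{3/4})$. The residual $\Sigma_T$ is controlled only by restricting the environment. This paper determines what can replace it when the utilities form an arbitrary oblivious sequence with values in $[1,\kappa]$ and the horizon is known. For linear utilities, a per-vBS residual is attainable for all numbers of vBSs and PUs if and only if it satisfies one inequality between a random sequence and its conditional expectations. Every attainable residual is achieved by discrete decisions with error $O(T^{-1/2})$ and violation $O(\sqrt T\log T)$. This characterizes the minimax regret per vBS, in the worst case over system sizes. That regret is asymptotic to $\alpha(\kappa-1)^2/24$ as $\kappa\to1$, and equals $\log\log\kappa-1+o(1)$ for $\alpha=1$ as $\kappa\to\infty$. For $\alpha>1$ and $\kappa\to\infty$, the optimal multiplicative loss is asymptotic to $\alpha^{-1/(\alpha-1)}\kappa^{1-1/\alpha}$. Policies with a guarantee of FairRIC's form lose the larger order $\kappa^{1-1/(2\alpha-1)}$, which is also tight.**

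## I. Introduction

Pooling processors across vBSs lowers the cost of an O-RAN deployment, but it makes the vBSs compete for computation. In every slot a controller must map each vBS to one PU. It must also keep the average power within a budget and balance the utilities that the vBSs accumulate.

Aslan et al. [1] cast this task as online learning and proposed FairRIC. Their main result bounds the fairness regret by $O(T^{-1/4})+\Sigma_T$ and the constraint violation by $O(T^{3/4})$, with an extra quantization error for nonlinear utilities. A parameter $\beta\in(1/2,1)$ trades these rates for $T^{-\beta/2}$ and $T^{(1+\beta)/2}$. The term $\Sigma_T$ is a covariance between the algorithm's dual variables and the benchmark's utilities. It is assumed to be $O(T^{\omega-1})$, so the regret vanishes when $\omega<1$.

However, an operator cannot enforce this assumption, and for $\omega=1$ the regret bound is just $O(1)$. Better algorithms for adversarial constraints [4] improve the two rates but leave $\Sigma_T$ untouched. Some non-vanishing loss is known to be unavoidable [2], and a constant-factor guarantee is known for $\alpha<1$ [3]. To our knowledge, the size of the unavoidable regret has not been determined.

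This paper determines it for linear utilities in $[1,\kappa]$ and a known horizon, in the worst case over the numbers of vBSs and PUs. Theorem 1 characterizes every function of a vBS's benchmark utilities whose sum over the vBSs can replace $\Sigma_T$. Theorem 2 evaluates the resulting minimax constants in the limits of small and large $\kappa$, with closed-form rules for large $\kappa$. Theorem 3 keeps the term $\Sigma_T$, improves both rates of [1], and adds an unconditional guarantee. That guarantee has the best order in $\kappa$ among policies that keep $\Sigma_T$. All upper bounds extend to concave utilities with a quantization error.

## II. System Model & Problem Statement

**Notation.** Vectors are boldface, a bar denotes the average of a sequence, $[y]_+=\max\{0,y\}$, and logarithms are natural. In rates with respect to $T$, $O(\cdot)$ hides the other model parameters. The proofs are in the appendix.

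We use the model of [1], with $I$ vBSs and $J$ PUs. The fractional assignments form the set
$$\mathcal X^c=\Big\{\boldsymbol x\in[0,1]^{I\cdot J}:\ \sum_jx_{ij}=1\ \ \forall i\Big\},$$
and $\mathcal X^d$ is its set of vertices. In slot $t$ the controller picks $\boldsymbol x_t\in\mathcal X^d$. It then observes a utility map $\boldsymbol u_t:\mathcal X^c\to[1,\kappa]^I$ and a constraint matrix $\boldsymbol W_t$ with $\|\boldsymbol W_t\|_2\le H$.

Each $\boldsymbol u_t$ has concave components and is $L$-Lipschitz in the Euclidean norms. For linear utilities one may take $L=(\kappa-1)\sqrt{IJ}$. We choose units so that $u_{\min}=1$, hence $\kappa=u_{\max}/u_{\min}>1$. The sequence $(\boldsymbol u_t,\boldsymbol W_t)$ is fixed in advance and is otherwise arbitrary. The controller knows $T,\kappa,L,H$.

For $\alpha\ge0$, let $f(y)=\int_1^yz^{-\alpha}dz$ and $F(\boldsymbol y)=\sum_if(y_i)$. The function $f$ is increasing and concave, and it is 1-Lipschitz on $[1,\infty)$. Benchmarks belong to the set $\mathcal X_T^c=\{\boldsymbol x\in\mathcal X^c:\boldsymbol W_t\boldsymbol x\le\boldsymbol 0\ \forall t\}$, assumed nonempty.

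Given a benchmark $\boldsymbol x$, we write $\boldsymbol v_t=\boldsymbol u_t(\boldsymbol x)$, and $v_i=(v_{1,i},\dots,v_{T,i})$ for the sequence of vBS $i$. With $\bar{\boldsymbol u}=\frac1T\sum_t\boldsymbol u_t(\boldsymbol x_t)$, the regret and the violation are
$$\mathcal R_{T,\alpha}=\max_{\boldsymbol x\in\mathcal X^c_T}F(\bar{\boldsymbol v})-F(\bar{\boldsymbol u}),\qquad \mathcal V_T=\Big\|\Big[\sum_t\boldsymbol W_t\boldsymbol x_t\Big]_+\Big\|_2 .$$

As in [1], we maintain a fractional point $\hat{\boldsymbol x}_t$ and sample $\boldsymbol x_t$ from it. Put $\hat{\boldsymbol u}_t=\boldsymbol u_t(\hat{\boldsymbol x}_t)$.

*1) Primal Step:* Given weights $\boldsymbol w_t\in[0,1]^I$, we learn the rewards $\boldsymbol w_t^\top\boldsymbol u_t$ using the exponential multiplier of Sinha and Vaze [4]. Let $D=\sqrt{2I}$, $G=L\sqrt I$ and $h_t(\boldsymbol x)=\|[\boldsymbol W_t\boldsymbol x]_+\|_2/H$. Define
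$$\lambda_t=\exp\Big(\frac{\sum_{k\le t}h_k(\hat{\boldsymbol x}_k)}{4D\sqrt T}\Big),\qquad \mathcal L_t=\lambda_th_t-\frac{\boldsymbol w_t^\top\boldsymbol u_t}{G}.$$
The function $\mathcal L_t$ is convex and $2\lambda_t$-Lipschitz. With a subgradient of norm at most $2\lambda_t$, the update is
$$\hat{\boldsymbol x}_{t+1}=\mathrm{Proj}_{\mathcal X^c}\Big(\hat{\boldsymbol x}_t-\frac{D}{2\lambda_t\sqrt T}\nabla\mathcal L_t(\hat{\boldsymbol x}_t)\Big).\tag{1}$$

*2) Dual Step:* A *weight rule* computes $w_{t,i}\in[0,1]$ from $\hat u_{1,i},\dots,\hat u_{t-1,i}$. Up to sign, FairRIC uses
$$w_{t,i}=m_{t,i}^{-\alpha},\qquad m_{t,i}=\frac1{t-1}\sum_{k<t}\hat u_{k,i},\tag{2}$$
where we set $m_{1,i}=1$. Its residual is $\Sigma_T=\frac1T\sum_t\boldsymbol w_t^\top(\bar{\boldsymbol v}-\boldsymbol v_t)$, evaluated at an optimal benchmark and along the algorithm's own weights.

**Algorithm 1** Fair Assignment with a General Weight Rule

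1. Choose any $\hat{\boldsymbol x}_1\in\mathcal X^c$.
2. For $t=1,\dots,T$:
   - Using fresh randomness, assign vBS $i$ to PU $j$ with probability $\hat x_{t,ij}$.
   - Compute $\boldsymbol w_t$ with the weight rule.
   - Observe $\boldsymbol u_t,\boldsymbol W_t$ and compute $\hat{\boldsymbol x}_{t+1}$ with (1).

Let $\boldsymbol U=\frac1T\sum_t\hat{\boldsymbol u}_t$, and define the quantization error
$$\Delta_T=\frac1T\sum_{t,i}\big(\hat u_{t,i}-\mathbb E\,u_{t,i}(\boldsymbol x_t)\big).$$

**Lemma 1.** For every weight rule, every benchmark and every $\tau\le T$, Alg. 1 satisfies
$$\sum_{t\le\tau}\boldsymbol w_t^\top(\boldsymbol v_t-\hat{\boldsymbol u}_t)\le2DG\sqrt T,\tag{3}$$
$$\mathbb E[\mathcal V_T]\le4DH\sqrt T\log(2+\sqrt T)+H\sqrt{IT},\tag{4}$$
$$\mathbb E F(\bar{\boldsymbol u})\ge F(\boldsymbol U)-\frac{I(\kappa-1)}{2\sqrt T}-\Delta_T.\tag{5}$$
Moreover, $\Delta_T=0$ for linear utilities, and $\Delta_T\le LI\sqrt{1-1/J}$ in general.

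**Discussion.** Lemma 1 is the argument of [4] followed by sampling, and we claim no novelty for it. Two examples show that discrete decisions leave little room for improvement.

First, take $J=2$ and $\boldsymbol W_t\boldsymbol x=\pm(x_{11}-x_{12})$ with independent fair signs. The uniform assignment $\boldsymbol x^\circ$ is feasible. For every discrete policy, $\sum_t\boldsymbol W_t\boldsymbol x_t$ is a simple random walk. So (4) has the best order in $T$ up to the logarithm.

Second, take $\alpha=0$, $L\le\kappa-1$ and $u_{t,i}(\boldsymbol x)=\kappa-L\|\boldsymbol x-\boldsymbol x^\circ\|_2/\sqrt I$. Every discrete policy then has regret exactly $LI\sqrt{1-1/J}$.

The remaining freedom lies in the weight rule, which governs the residual.

## III. Accounting for Unrestricted Perturbations

A *residual* is a real function $S$ of finite sequences with entries in $[1,\kappa]$. We require only that $S$ is unchanged when time is stretched, that is, when every entry is repeated the same number of times.

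We call $S$ *attainable* if for every $I,J$ there are a policy and a sequence $\varepsilon_T\to0$ such that
$$F(\bar{\boldsymbol v})-\mathbb EF(\bar{\boldsymbol u})\le\sum_iS(v_i)+\varepsilon_T\tag{6}$$
for all linear utility sequences without constraints and all benchmarks.

A *scenario* consists of a finite probability space, σ-fields $\mathcal F_1\subseteq\dots\subseteq\mathcal F_n$, and a random sequence $v\in[1,\kappa]^n$ that need not be adapted. Its *forecast* is the sequence $q_k=\mathbb E[v_k\mid\mathcal F_k]$. Think of $v$ as the benchmark utilities of a random vBS, and of $\mathcal F_k$ as what is known about that vBS in phase $k$. Then $q_k$ is what the vBS receives when indistinguishable vBSs share equally.

**Theorem 1.** Fix $\alpha\ge0$ and $\kappa>1$. A residual $S$ is attainable if and only if
$$\mathbb Ef(\bar v)-\mathbb Ef(\bar q)\le\mathbb ES(v)\quad\text{for every scenario.}\tag{7}$$
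If (7) holds, there is a weight rule, depending only on $\alpha,\kappa,S,T$, with the following property. For all $I,J$, all concave utilities and constraints of Sec. II, and all benchmarks, Alg. 1 satisfies (4) and
$$F(\bar{\boldsymbol v})-\mathbb EF(\bar{\boldsymbol u})\le\sum_iS(v_i)+\frac{2DG+I(\kappa-1)}{\sqrt T}+\Delta_T.$$
If (7) fails, then $S$ is not attainable even by policies that play fractional assignments and see $\boldsymbol u_t$ before acting.

Two residuals are of particular interest. A constant residual bounds the regret per vBS. The residual $S(v)=f(\bar v)-f(\bar v/\gamma)$ turns (6) into
$$\mathbb EF(\bar{\boldsymbol u})\ge F(\bar{\boldsymbol v}/\gamma)-\varepsilon_T.\tag{8}$$
In that case we say that the policy has *factor* $\gamma$. It is as fair as the benchmark with all utilities divided by $\gamma$.

Let $M(Y)=f^{-1}(\mathbb Ef(Y))$ be the power mean of order $1-\alpha$. Since $M$ is homogeneous, Theorem 1 gives the following at once.

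**Corollary 1.** The smallest attainable constant residual and the smallest attainable factor are
$$\rho(\alpha,\kappa)=\sup\big(\mathbb Ef(\bar v)-\mathbb Ef(\bar q)\big),\qquad\Gamma(\alpha,\kappa)=\sup\frac{M(\bar v)}{M(\bar q)},$$
where the suprema run over scenarios. In particular, with no assumption on $\Sigma_T$, some weight rule ensures
$$\mathbb E[\mathcal R_{T,\alpha}]\le I\rho+O(T^{-1/2})+\Delta_T,\qquad\mathbb E[\mathcal V_T]=O(\sqrt T\log T).$$
No constant below $\rho$ is valid for all $I,J$. For $\alpha=1$ we have $\rho=\log\Gamma$.

The rule in Theorem 1 may use the whole history of a vBS. The next result gives rules that store one number per vBS.

**Proposition 1.** Let $\varphi:[1,\kappa]\to[0,1]$ be nonincreasing, and let $\Phi(U)=\int_1^U\varphi$. Suppose that, for some $\mu,\gamma>0$,
$$f(V/\gamma)-f(U)\le\mu\big[\varphi(U)(V-1)-\Phi(U)\big]\qquad\forall\,U,V\in[1,\kappa].\tag{9}$$
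Then Alg. 1 with
$$w_{t,i}=\varphi\Big(1+\frac1T\sum_{k<t}(\hat u_{k,i}-1)\Big)\tag{10}$$
satisfies (8) with $\varepsilon_T=O(T^{-1/2})+\Delta_T$.

**Discussion.** Condition (7) involves neither the assignment set nor the constraints. For linear utilities, and in the worst case over $I,J$, budgets and discreteness therefore affect only the vanishing term. The same is true of having to act before $\boldsymbol u_t$ is seen.

The lower-bound instances use the freedom, present in the model of [1], for one vBS's utility to depend on another's assignment. In general they also need large $I$ and $J$. We do not determine the minimax value for each fixed system size.

**Practical considerations.** The rule of Theorem 1 comes from a table with $2^T-1$ entries. If $S$ depends only on $\bar v$, as in Corollary 1, a smaller table suffices. Split the horizon into $n$ equal blocks and apply inequality (11) of the appendix to the block averages. The table then has $2^n-1$ entries, and the extra regret per vBS is at most $(\kappa-1)/(2\sqrt n)$.

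Rules (2) and (10) cost $O(I)$ per slot, and (1) needs one subgradient and $I$ simplex projections. Rule (2) does not use $T$. Restarting the primal step on doubling epochs makes that variant horizon-free and changes (3) and (4) by constant factors.

## IV. Performance Evaluation

Our evaluation is analytical. We first compute the optimal constants and then compare them with guarantees of FairRIC's form.

### A. Optimal Constants

**Theorem 2.** Fix $\alpha>0$.

(a) As $\kappa\to1$, $\ \rho(\alpha,\kappa)=\alpha(\kappa-1)^2/24+O((\kappa-1)^3)$.

(b) As $\kappa\to\infty$,
$$\Gamma(\alpha,\kappa)\sim\begin{cases}1/(1-\alpha),&\alpha<1,\\ (\log\kappa)/e,&\alpha=1,\\ \alpha^{-1/(\alpha-1)}\,\kappa^{1-1/\alpha},&\alpha>1.\end{cases}$$
For every $\delta>0$ and all large $\kappa$, rule (10) with $\varphi$ from Table I has a factor at most $1+\delta$ times the right side. For $\alpha>1$, the exponent $\epsilon$ in the table depends only on $\alpha$ and $\delta$.

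(c) Let $\alpha=1$ and $K=1+\log\kappa$. For every $\kappa$, that rule ensures
$$\mathbb E[\mathcal R_{T,1}]\le I\big(\log K-1+1/K\big)+O(T^{-1/2})+\Delta_T.$$
Conversely, take $I=J=\lceil\log^2\kappa\rceil$ and linear utilities. For arbitrarily large $T$, every policy has worst-case expected regret at least $I(\log\log\kappa-1-o(1))$, where $o(1)$ refers to $\kappa\to\infty$.

### B. Comparison with FairRIC

Call a policy *consistent* if, for all $I,J$, its expected regret vanishes whenever $\boldsymbol u_t$ is a fixed linear map and there are no constraints. In such environments $\Sigma_T=0$. Hence every policy with a guarantee $\mathbb E[\mathcal R_{T,\alpha}]\le\Sigma_T+o(1)$ is consistent.

**Theorem 3.** Fix $\alpha>0$. Alg. 1 with rule (2) satisfies
$$\mathbb E[\mathcal R_{T,\alpha}]\le\Sigma_T+O(T^{-1/2})+\Delta_T,\qquad\mathbb E[\mathcal V_T]=O(\sqrt T\log T).$$
Whatever the value of $\Sigma_T$, it also satisfies (8) with $\varepsilon_T=O(T^{-1/2})+\Delta_T$ and factor
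$$\Gamma^\circ=\begin{cases}1/(1-\alpha),&\alpha<1,\\1+2\log\kappa,&\alpha=1,\\ \frac{2\alpha-1}{\alpha-1}\,\kappa^{1-1/(2\alpha-1)},&\alpha>1.\end{cases}$$
Conversely, let $\alpha>1$ and $\kappa\ge2^{2\alpha-1}$. If a consistent policy has factor $\gamma$ for all $I$ with $J=2$, then
$$\gamma\ge\tfrac12(1+4^\alpha)^{-1/(\alpha-1)}\,\kappa^{1-1/(2\alpha-1)}.$$

TABLE I: Best factors as $\kappa\to\infty$, for linear utilities and worst-case $I,J$. Here $K=1+\log\kappa$.

| | All policies | Rule $\varphi(U)$ | Consistent policies |
|---|---|---|---|
| $0<\alpha<1$ | $\sim1/(1-\alpha)$ | $U^{-\alpha}$ | $\sim1/(1-\alpha)$ |
| $\alpha=1$ | $\sim(\log\kappa)/e$ | $K/\big(U(K-\log U)\big)$ | $\Theta(\log\kappa)$ |
| $\alpha>1$ | $\sim\alpha^{-1/(\alpha-1)}\kappa^{1-1/\alpha}$ | $U^{\epsilon-\alpha}$ | $\Theta(\kappa^{1-1/(2\alpha-1)})$ |

**Discussion.** The two rates in Theorem 3 are better than those of [1] for every $\beta$. The last row of Table I shows that, for $\alpha>1$ and large $\kappa$, no policy with a guarantee of FairRIC's form can reach the optimal factor. At $\alpha=2$, for instance, the optimum is asymptotic to $\sqrt\kappa/2$, while consistency forces order $\kappa^{2/3}$.

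## V. Literature Review

**Long-term fairness.** The model, rule (2) and the term $\Sigma_T$ come from [1], which builds on [2]. Si Salem et al. [2] proved that vanishing regret is impossible without restrictions on the environment. The closest earlier work on unrestricted utilities is by Sinha et al. [3]. For $\alpha<1$ they weight agents by accrued utility and obtain the ratio $(1-\alpha)^{-(1-\alpha)}$ for the sum of powers, which is our factor $1/(1-\alpha)$. Their lower bound does not match it, and their guarantees exclude $\alpha\ge1$.

**Online allocation of items.** In this related model an item is seen before it is divided. Devanur and Jain [5] characterized the optimal competitive ratio for concave returns, and the constant $1/(1-\alpha)$ already appears there. We do not claim that constant as new. Proposition 1 follows the primal-dual pattern of [5], and our staircase scenarios adapt the upper-triangular instances of that literature.

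Logarithmic ratios for Nash welfare appear in [6]. Huang et al. [7] find the $p$-mean ratios in terms of the number of agents, up to lower-order factors. Their exponent for $-1\le p<0$ equals our $1-1/\alpha$. The expression $1+2\log\kappa$ occurs in [8] as an envy bound for greedy allocation. Water-filling is shown to be minimax optimal for an allocation game in [9].

**Minimax and martingale methods.** Foster et al. [10] study achievable comparator-dependent regret bounds through minimax duality. Kesselheim et al. [11] combine minimax arguments with martingale inequalities to obtain competitive guarantees, including for concave returns. These two works are closest in method to the sufficiency half of Theorem 1. Sharp comparisons between sums of nonnegative variables and sums of their conditional expectations appear in [12], [13]. Theorem 1 shows that the bounded version of this comparison is equivalent to long-term fair learning, for every residual.

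**Adversarial constraints.** Our primal step is that of [4]. Later work reduces the violation in further regimes [14], [15], for objectives that add over time.

## VI. Conclusion

For bounded linear utilities and a known horizon, inequality (7) decides which per-vBS residuals can replace the environment term of FairRIC at all system sizes. It characterizes the minimax regret and yields sharp constants for small and large utility ranges. For $\alpha>1$, optimality in static environments costs a polynomial factor in the worst case. Two questions remain open: the exact value for fixed $I,J$, and a polynomial-time rule that is exactly optimal for every $\kappa$.

## Appendix

### A. Proof of Lemma 1

*Proof.* Consider projected subgradient descent with nonincreasing steps $\eta_t$ on a set of diameter at most $D$. Its regret after $\tau$ slots is at most $D^2/(2\eta_\tau)+\sum_{t\le\tau}\eta_t\|\nabla_t\|_2^2/2$ [16, proof of Theorem 1]. Since $\lambda_t$ is nondecreasing, for (1) this is at most $2D\sqrt T\lambda_\tau$.

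We have $\lambda_th_t(\hat{\boldsymbol x}_t)\ge4D\sqrt T(\lambda_t-\lambda_{t-1})$ with $\lambda_0=1$, and $h_t$ vanishes at the benchmark. Writing $A_\tau$ for the left side of (3), we get
$$A_\tau/G+4D\sqrt T(\lambda_\tau-1)\le2D\sqrt T\lambda_\tau .$$
Thus $A_\tau\le2DG\sqrt T(2-\lambda_\tau)$, and (3) follows from $\lambda_\tau\ge1$. Since $A_T\ge-DGT$, we also get $\lambda_T\le2+\sqrt T/2$.

The points $\hat{\boldsymbol x}_t$ are deterministic. The errors $\boldsymbol x_t-\hat{\boldsymbol x}_t$ are independent and centered, and $\mathbb E\|\boldsymbol x_t-\hat{\boldsymbol x}_t\|_2^2\le I(1-1/J)$. Hence (4) follows from
$$\mathcal V_T\le H\sum_th_t(\hat{\boldsymbol x}_t)+\Big\|\sum_t\boldsymbol W_t(\boldsymbol x_t-\hat{\boldsymbol x}_t)\Big\|_2 .$$

By Jensen's inequality $U_i\ge\mathbb E\bar u_i$, so
$$f(U_i)-f(\bar u_i)\le(U_i-\mathbb E\bar u_i)+|\bar u_i-\mathbb E\bar u_i|.$$
As $\mathrm{Var}(\bar u_i)\le(\kappa-1)^2/(4T)$, this gives (5). The claims on $\Delta_T$ hold because sampling is unbiased and $\sum_iu_{t,i}$ is $L\sqrt I$-Lipschitz. ☐

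### B. Proof of Theorem 1

*Proof of sufficiency.* Assume (7) and put $e_T=(\kappa-1)/(2\sqrt T)$. We construct weights in $[0,1]$ such that, for all $u,v\in[1,\kappa]^T$,
$$f(\bar v)-f(\bar u)\le S(v)+\frac1T\sum_tw_t(u_{<t})(v_t-u_t)+e_T.\tag{11}$$

Let $\mathcal W$ be the compact cube of tables that assign a value $w_t(z_{<t})\in[0,1]$ to each $t\le T$ and each $z_{<t}\in\{1,\kappa\}^{t-1}$. For $z\in\{1,\kappa\}^T$ and $v\in[1,\kappa]^T$, define
$$\Lambda(w;z,v)=f(\bar v)-S(v)-f(\bar z)-\frac1T\sum_tw_t(z_{<t})(v_t-z_t),$$
which is affine in $w$.

Take any finitely supported law of $(z,v)$. With $\mathcal F_t=\sigma(z_{<t})$ it is a scenario. Let $p_t=\mathbb E[z_t\mid\mathcal F_t]$, and choose $w_t=\mathbf 1\{q_t>p_t\}$ on histories of positive probability. Then $\mathbb E[w_t(v_t-z_t)]=\mathbb E[q_t-p_t]_+$. Using (7), and then that $f$ is increasing and 1-Lipschitz,
$$\mathbb E\Lambda\le\mathbb E\Big[f(\bar q)-\frac1T\sum_t[q_t-p_t]_+-f(\bar z)\Big]\le\mathbb E[f(\bar p)-f(\bar z)]\le\mathbb E|\bar p-\bar z|\le e_T.$$
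The last step holds because the $z_t-p_t$ are martingale differences with variance at most $(\kappa-1)^2/4$.

By the minimax theorem, for each finite set of pairs $(z,v)$ some $w\in\mathcal W$ has $\Lambda\le e_T$ on the whole set. The closed sets $\{w:\Lambda(w;z,v)\le e_T\}$ therefore have the finite intersection property. By compactness, one table works for all pairs.

For $u\in[1,\kappa]^T$, let $z_t\in\{1,\kappa\}$ be independent with $\mathbb Ez_t=u_t$. Define $w_t(u_{<t})=\mathbb Ew_t(z_{<t})$. Independence gives $\mathbb E[w_t(z_{<t})(v_t-z_t)]=w_t(u_{<t})(v_t-u_t)$, and concavity gives $\mathbb Ef(\bar z)\le f(\bar u)$. Averaging $\Lambda\le e_T$ proves (11).

Finally, apply (11) to the sequences $(\hat u_{t,i})_t$ and $v_i$, sum over $i$, and use (3) and (5).

*Proof of necessity.* Suppose that $g=\mathbb E[f(\bar v)-f(\bar q)-S(v)]>0$ in some scenario. Delete the points of probability zero. Since $g$ is continuous in the remaining probabilities, we may assume they are rational. After splitting points into copies, the space $\Omega$ is uniform. Let $I=|\Omega|$ and $J=I!$, and label the PUs by the bijections $\sigma:\{1,\dots,I\}\to\Omega$.

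Draw such a bijection $\pi$ uniformly at random. Let $\Pi_k$ be the set of $\sigma$ such that, for every $i$, the points $\sigma(i)$ and $\pi(i)$ lie in the same atom of $\mathcal F_k$. Let $T$ be a multiple of $n$, and split the horizon into $n$ equal phases. In phase $k$ set
$$u_{t,i}(\boldsymbol x)=\sum_{\sigma\in\Pi_k}x_{1\sigma}\,v_k(\sigma(i))+\sum_{\sigma\notin\Pi_k}x_{1\sigma}.$$
These utilities are linear, take values in $[1,\kappa]$, and have three properties.

1. Some benchmark gives every vBS $i$ the stretched sequence $v(\pi(i))$. Indeed, any $\boldsymbol x$ with $x_{1\pi}=1$ does.
2. The utilities of phases $1,\dots,k$ are determined by $\Pi_k$, because the σ-fields increase.
3. In phase $k$, for every atom $C$ of $\mathcal F_k$ and every $\boldsymbol x\in\mathcal X^c$, we have $\sum_{i:\pi(i)\in C}\big(u_{t,i}(\boldsymbol x)-q_k(\pi(i))\big)\le0$.

Let $k(t)$ be the phase of slot $t$. By concavity,
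$$f(\bar u_i)\le f(\bar q(\pi(i)))+\frac1T\sum_tf'(\bar q(\pi(i)))\big(u_{t,i}(\boldsymbol x_t)-q_{k(t)}(\pi(i))\big).\tag{12}$$

Fix $t$ in phase $k$, and condition on $\Pi_k$ and on the policy's random seed. By property 2, the difference $u_{t,i}(\boldsymbol x_t)-q_k(\pi(i))$ is now fixed, even if the policy sees $\boldsymbol u_t$ first. Moreover, $\pi$ is uniform on $\Pi_k$, so $\pi(i)$ is uniform on its atom. The conditional mean of $f'(\bar q(\pi(i)))$ is thus a positive number that depends only on that atom. By property 3, the slot-$t$ terms of (12), summed over $i$, have nonpositive expectation.

Hence $\mathbb EF(\bar{\boldsymbol u})\le I\,\mathbb Ef(\bar q)$. By property 1, the benchmark has $F(\bar{\boldsymbol v})-\sum_iS(v_i)=I\,\mathbb E[f(\bar v)-S(v)]$. Averaging (6) over $\pi$ gives $\varepsilon_T\ge Ig$ for every multiple $T$ of $n$. So $S$ is not attainable. ☐

### C. Proof of Proposition 1

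*Proof.* Fix a vBS and omit its index. The numbers $Z_t=1+\frac1T\sum_{k\le t}(\hat u_k-1)$ increase from $1$ to $U$ in steps of at most $(\kappa-1)/T$. Since $w_t=\varphi(Z_{t-1})\ge\varphi(U)$,
$$\frac1T\sum_tw_t(v_t-1)\ge\varphi(U)(\bar v-1).$$
Also, $\frac1T\sum_tw_t(\hat u_t-1)$ is a left Riemann sum of the monotone function $\varphi$, so it is at most $\Phi(U)+(\kappa-1)/T$. By (9),
$$f(\bar v/\gamma)-f(U)\le\frac\mu T\sum_tw_t(v_t-\hat u_t)+\frac{\mu(\kappa-1)}T.$$
Sum over the vBSs and use (3) and (5). ☐

### D. Proof of Theorem 2

*Proof of (a).* Put $d=(\kappa-1)/2$. We show that
$$\sup\big(\mathrm{Var}\,\bar q-\mathrm{Var}\,\bar v\big)=d^2/3.\tag{13}$$
Let $\sigma_q,\sigma_v$ be the standard deviations of $\bar q,\bar v$. Let $Y=\bar q-\mathbb E\bar q$ and $Y_k=\mathbb E[Y\mid\mathcal F_k]$. Then
$$\sigma_q^2=\frac1n\sum_k\mathbb E[Yq_k]=\frac1n\sum_k\mathbb E[Y_kv_k].$$
Each $2Y_k-Y$ has mean zero and variance $\sigma_q^2$, because $\mathbb E[Y_kY]=\mathbb EY_k^2$. Since $|v_k-1-d|\le d$,
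$$2\sigma_q^2-\mathbb E[Y\bar v]=\frac1n\sum_k\mathbb E\big[(2Y_k-Y)(v_k-1-d)\big]\le d\sigma_q.$$
With $\mathbb E[Y\bar v]\le\sigma_q\sigma_v$, this gives $2\sigma_q\le d+\sigma_v$. Therefore $\sigma_q^2-\sigma_v^2\le(d+\sigma_v)^2/4-\sigma_v^2\le d^2/3$.

For equality, take a fair sign $\xi$ and $v=(1+d)(1,1,1)+d(-\xi,\xi,\xi)$. Let $\mathcal F_1$ be trivial and $\mathcal F_2=\mathcal F_3=\sigma(\xi)$. Then $\sigma_q=2d/3$ and $\sigma_v=d/3$, which proves (13).

On $[1,\kappa]$ we have $f(y)=(y-1)-\frac\alpha2(y-1)^2+O(d^3)$. Since $\mathbb E\bar v=\mathbb E\bar q$, it follows that $\rho=\alpha d^2/6+O(d^3)$.

*Proof of the upper bounds in (b) and (c).* We verify (9) in each case.

*Case $\alpha<1$.* Let $a=1-\alpha$, $\gamma=1/a$, $\mu=a$ and $\varphi=U^{-\alpha}$. By concavity, $f(aV)-f(U)\le aU^{-\alpha}V-U^a$. The right side of (9) exceeds this by $1-aU^{-\alpha}\ge0$.

*Case $\alpha=1$.* Let $y=K-\log U\in[1,K]$. The product $Uy$ is nondecreasing in $U$ and equals $K$ at $U=1$, so $\varphi=K/(Uy)$ is admissible. With $\mu=1/K$ we have $\mu\varphi=1/(Uy)$ and $\mu\Phi=\log(K/y)$. The tangent bound $\log V\le\log(Uy)+V/(Uy)-1$ gives
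$$\log V-\log U-\mu\varphi\,(V-1)+\mu\Phi\le\log K-1+\frac1{Uy}\le\log K-1+\frac1K.$$
This is (9) with $\log\gamma=\log K-1+1/K$.

*Case $\alpha>1$.* Let $b=\alpha-1$ and $c=\kappa^{b/\alpha}$, and fix $\theta>1$. Choose $0<\epsilon<\min\{1,b\}$ so that $\eta=1-\frac{b}{(b-\epsilon)\theta}>0$. Take $\varphi=U^{\epsilon-\alpha}$, $\gamma=(\theta/\alpha)^{1/b}c$ and $\mu=1/(\alpha c)$. Then (9) reads
$$U^{-b}+b\mu\varphi+b\mu\Phi\le A,\qquad A=\gamma^bV^{-b}+b\mu\varphi V.$$
Since $\varphi\le U^{-b}$ and $\Phi\le1/(b-\epsilon)$, the left side is at most
$$(1+b\mu)U^{-b}+(1-\eta)\theta\mu.\tag{14}$$
The weighted AM-GM inequality and $V\le\kappa$ give, respectively,
$$A\ge\alpha(\gamma\mu\varphi)^{b/\alpha}=\theta^{1/\alpha}U^{-b+\epsilon b/\alpha},\qquad A\ge\gamma^b\kappa^{-b}=\theta\mu.$$

Let $U_0=(2/\eta)^{\alpha/(\epsilon b)}$, and note that $b\mu<1$. If $U\ge U_0$, then (14) is at most $\eta A+(1-\eta)A$. If $U<U_0$, then (14) is at most $(1+b\mu+\theta\mu U_0^b)U^{-b}$. For large $\kappa$ this is below $\theta^{1/\alpha}U^{-b}\le A$, because $\mu\to0$. As $\theta>1$ is arbitrary, the claim follows.

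*Proof of the lower bounds in (b) and (c).* We use *staircase* scenarios of length $n'\ge n$. Let $N\in\{1,\dots,n,\infty\}$ have hazards $\zeta_k=\mathbb P(N=k\mid N\ge k)$, and let $\mathcal F_k=\sigma(\min\{N,k\})$. Set
$$v_k=\begin{cases}1+n'y_k\mathbf 1\{N=k\},&k\le n,\\1+(\kappa-1)\mathbf 1\{N=\infty\},&n<k\le n',\end{cases}$$
where $0\le n'y_k\le\kappa-1$. On the event $\{N\le n\}$,
$$\bar v=1+y_N,\qquad\bar q=1+\sum_{k\le N}\zeta_ky_k.$$

*Case $\alpha<1$.* Take $n'=n$, $\zeta_k=\zeta\in(0,1)$ and $y_k=Yr^k$, where $(1-\zeta)r^a=1$. As $\kappa\to\infty$ we may let $Y\to\infty$. With $B=n\zeta/(1-\zeta)$,
$$Y^{-a}\,\mathbb E\bar v^a\to B,\qquad\limsup Y^{-a}\,\mathbb E\bar q^a\le\Big(\frac\zeta{1-1/r}\Big)^a(B+1).$$
The added $1$ accounts for $N=\infty$, where $\bar q=1+\sum_{k\le n}\zeta y_k$. Letting $n\to\infty$ gives $\liminf_{\kappa\to\infty}\Gamma\ge(1-(1-\zeta)^{1/a})/\zeta$. This tends to $1/a$ as $\zeta\to0$.

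*Case $\alpha=1$.* Take $n'=n=\lceil\log^2\kappa\rceil$ and $N$ uniform on $\{1,\dots,n\}$, so that $\zeta_k=1/(n-k+1)$. Let $y_k=nr^k$ with $r^n=(\kappa-1)/n^2$, so $r>1$ for large $\kappa$. The hazards increase and $n\zeta_N\ge1$. Hence
$$\bar q\le n\zeta_N\sum_{k=0}^Nr^k\le\frac{\zeta_Ny_N}{1-1/r}.$$
Since $\log r\to0$ and $n\log r\sim\log\kappa$,
$$\frac{M(\bar v)}{M(\bar q)}\ge(n!)^{1/n}(1-1/r)\ge\frac ne(1-1/r)\sim\frac{\log\kappa}e.$$

This scenario can be realized with $I=J=n$. Let $\pi$ be a uniform permutation of $\{1,\dots,n\}$, and in phase $k$ use
$$u_{t,i}(\boldsymbol x)=1+ny_k\,x_{ki}\,\mathbf 1\{\pi(i)\ge k\}.$$
These utilities are linear, since constants are linear on $\mathcal X^c$. Properties 1–3 of Appendix B hold, with the benchmark $x_{k,\pi^{-1}(k)}=1$ for all $k$. The argument there gives expected regret at least $I\log(M(\bar v)/M(\bar q))$, which completes (c).

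*Case $\alpha>1$.* Fix $n$, $r>1$ and $n'>n$, and let $s=n/n'$. Take $y_k=cr^k$ and $\zeta_k=(1-1/r)/c$. This is admissible for large $\kappa$, because $c=o(\kappa)$. On $\{N\le n\}$ we have $\bar q=r^N$ and $\bar v\ge cr^N$. On $\{N=\infty\}$ we have $\bar v\ge(1-s)\kappa$.

Let $B=(1-1/r)\sum_{k=1}^nr^{-bk}$. Since $(1-o(1))\zeta_k\le\mathbb P(N=k)\le\zeta_k$ and $\kappa^b=c^\alpha$,
$$\mathbb E\bar q^{-b}\ge(1-o(1))\frac Bc,\qquad\mathbb E\bar v^{-b}\le c^{-\alpha}\big(B+(1-s)^{-b}\big).$$
Thus $\liminf_{\kappa\to\infty}(\Gamma/c)^b\ge B/(B+(1-s)^{-b})$. Let $n'\to\infty$, then $n\to\infty$, then $r\to1$. Then $B\to1/b$, and the bound tends to $1/\alpha$. ☐

### E. Proof of Theorem 3

*Proof of the regret bound.* The violation bound is (4). Fix a vBS and omit its index. We have $m_{t+1}=m_t+(\hat u_t-m_t)/t$, $w_t=f'(m_t)$, and $f''\ge-\alpha$ on $[1,\kappa]$. Hence
$$tf(m_{t+1})-(t-1)f(m_t)\ge f(m_t)+w_t(\hat u_t-m_t)-\frac{\alpha(\kappa-1)^2}{2t}.$$
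Summing gives, for every $\tau\le T$,
$$\sum_{t\le\tau}\big[f(m_t)+w_t(\hat u_t-m_t)\big]\le\tau f(m_{\tau+1})+O(\log T).\tag{15}$$
Average the inequality $f(\bar v)\le f(m_t)+w_t(\bar v-m_t)$ over $t$, and use (15) with $\tau=T$:
$$f(\bar v)\le f(U)+\frac1T\sum_tw_t(v_t-\hat u_t)+\frac1T\sum_tw_t(\bar v-v_t)+O\Big(\frac{\log T}T\Big).$$
Sum over the vBSs and apply (3) and (5).

*Proof of the factor $\Gamma^\circ$.* For $\alpha\le1$ let $s=1/\kappa$ and $\chi=0$. For $\alpha>1$ let $s=\kappa^{-1/(2\alpha-1)}$ and $\chi=s\kappa$. Put $\tau=\lceil sT\rceil$, $s'=\tau/T$ and $c_t=(\max\{\tau,t-1\}/T)^{-\alpha}$.

The $c_t$ are positive, nonincreasing and at most $s^{-\alpha}$. Since (3) holds for every prefix, summation by parts gives
$$\frac1T\sum_tc_t\boldsymbol w_t^\top(\boldsymbol v_t-\hat{\boldsymbol u}_t)\le O(T^{-1/2}).\tag{16}$$

Fix a vBS and let $Y_t=\frac1T\sum_{k\le t}\hat u_k$. For $t>\tau$ we have $c_tw_t=Y_{t-1}^{-\alpha}\ge U^{-\alpha}$. Comparing a Riemann sum with its integral,
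$$\frac1T\sum_{t>\tau}c_tw_t\hat u_t\le f(U)-f(s'm_{\tau+1})+O(1/T).$$
Concavity and $f(1)=0$ give $w_tm_t-f(m_t)\le w_t\le1$. So (15) implies
$$\frac1T\sum_{t\le\tau}c_tw_t\hat u_t\le(s')^{1-\alpha}\big(1+f(m_{\tau+1})\big)+O\Big(\frac{\log T}T\Big).$$
Add the two bounds. Using $(s')^{1-\alpha}f(m)=f(s'm)-f(s')$ and $s'=s+O(1/T)$,
$$\frac1T\sum_tc_tw_t\hat u_t\le s^{1-\alpha}+f(U)-f(s)+O\Big(\frac{\log T}T\Big).\tag{17}$$

For the benchmark we have
$$\frac1T\sum_tc_tw_tv_t\ge U^{-\alpha}(\bar v-\chi)-O(1/T).\tag{18}$$
For $\alpha>1$, this follows by dropping the slots $t\le\tau$. For $\alpha\le1$, those slots have $c_tw_t\ge(s'\kappa)^{-\alpha}\ge U^{-\alpha}-O(1/T)$.

Let $P$ and $P^\star$ be the power means of order $1-\alpha$ of $(U_i)_i$ and $(\bar v_i)_i$. This mean is concave and homogeneous, so its tangent at $\boldsymbol U$ gives $P^\star\le\frac1I\sum_i(P/U_i)^\alpha\bar v_i$. Also $\frac1I\sum_iU_i^{-\alpha}\le P^{1-\alpha}$, because $U_i\ge1$. Combining these facts with (16)–(18),
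$$P^\star/P\le P^{\alpha-1}\big(s^{1-\alpha}+f(P)-f(s)\big)+\chi+O(T^{-1/2}).$$
We bound the right side without its error term.

- For $\alpha<1$ it is at most $1/(1-\alpha)$.
- For $\alpha=1$ it equals $1+\log(P\kappa)\le1+2\log\kappa$.
- For $\alpha>1$, with $b=\alpha-1$, it is at most $\frac\alpha b(P/s)^b+s\kappa$. If $P\le1/s$, this is at most $\Gamma^\circ$, because $s^{-2b}=s\kappa$. If $P>1/s$, then directly $P^\star/P\le s\kappa\le\Gamma^\circ$.

So $P^\star/\Gamma^\circ\le P+O(T^{-1/2})$. Therefore $F(\bar{\boldsymbol v}/\Gamma^\circ)=If(P^\star/\Gamma^\circ)\le F(\boldsymbol U)+O(T^{-1/2})$, and (5) gives (8).

*Proof of the converse.* Let $b=\alpha-1$ and $s=\kappa^{-1/(2\alpha-1)}\le1/2$. Take $J=2$ and $I=1+\lceil2^\alpha s^{-b}\rceil$, and write $y=x_{11}$. Consider the static utilities
$$u_1=1/s+y(\kappa-1/s),\qquad u_i=2-y\quad(i\ge2).$$
The function $\psi(y)=F(\boldsymbol u(y))$ is concave, and $\psi'(0)<s^\alpha\kappa-(I-1)2^{-\alpha}\le0$. The regret in this environment is $\psi(0)-\psi(\bar y)\ge|\psi'(0)|\,\bar y$. Consistency therefore forces $\mathbb E\bar y\to0$.

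Now keep these utilities for the first $\lfloor sT\rfloor$ slots, and afterwards set $u_1\equiv1$ and $u_i\equiv\kappa$ for $i\ge2$. The decisions in the first $\lfloor sT\rfloor$ slots have the same law as before. So $\mathbb E\bar u_1\le2+o(1)$, and Jensen's inequality gives $\mathbb E\sum_i\bar u_i^{-b}\ge2^{-b}-o(1)$.

For large $T$, the benchmark $y=1$ has $\bar v_1\ge s\kappa$ and $\bar v_i\ge\kappa/2$ for $i\ge2$. Since $I-1\le2^{\alpha+1}s^{-b}$,
$$\sum_i\bar v_i^{-b}\le(1+4^\alpha)(s\kappa)^{-b}.$$
Factor $\gamma$ means that $\mathbb E\sum_i\bar u_i^{-b}\le\gamma^b\sum_i\bar v_i^{-b}+o(1)$. Hence $\gamma\ge\frac12(1+4^\alpha)^{-1/b}s\kappa$. ☐
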